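# Mesh CNNs Without Gauges: Short proofs of exact and approximate equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauge Equivariant Mesh CNN of de Haan, Weiler, Cohen and Welling comes with two theorems: its convolution commutes with mesh isometries, and its non-linearity, computed from $N$ samples, is gauge equivariant up to an error of order $1/N$. We give simpler proofs of both. Once features are written as functions of a tangent direction, the first theorem is a single substitution, valid for any kernel. The second follows from the observation that two curves lie in one small disc. This also improves the error bound, whose term quadratic in the band limit disappears up to the Nyquist frequency.

## 1 Introduction

An anisotropic filter can be applied at a vertex of a mesh only after a reference direction, or *gauge*, has been chosen there. The Gauge Equivariant Mesh CNN (GEM-CNN) of de Haan et al. (2021) constrains its kernels so that this choice does not matter. That paper contains two theorems, on isometry equivariance (Theorem D.1) and on the error of the non-linearity (Theorem G.1). As it does not single out either one, we prove both.

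The original proofs keep track of more than they need. The first introduces a gauge mismatch angle at every vertex, derives transformation laws for neighbour angles and transporters, and cancels the resulting factors with the kernel constraint. The second bounds the size and the increments of both the samples and the Fourier weights, and combines these bounds by a product rule.

We instead evaluate the convolution in all directions at once, so that an isometry merely renames the terms of a sum. No gauge, representation or kernel constraint enters the argument. For the non-linearity, we use that the two outputs being compared agree at *both* ends of a sampling interval. One Lipschitz estimate then controls both of them.

The printed statements need some care. The push-forward has a sign error, the differential of a mesh isometry is left undefined, and the error bound fails in a degenerate case. We supply the missing details and show by counterexample that the corrections are needed.

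In Sec. 2, we rewrite the convolution. Secs. 3 and 4 describe the results, which are proven in Apps. A and B. App. C recalls the known solution of the kernel constraint and App. D contains the counterexamples. Neither of these last two is used in the proofs of Apps. A and B.

## 2 Convolutions on Directions

We consider an oriented mesh $M$ in $\mathbb R^3$, in which each vertex $p$ has a finite set of neighbours $\mathcal N_p$. The geometry is that of the GEM-CNN, and we likewise assume that it is well defined. The unit normal $n_p$ is the normalised, area weighted sum of the adjacent face normals, and $T_pM=n_p^\perp$. For $q\in\mathcal N_p$, the unit vector $u_{pq}$ points along the projection of $q-p$ to $T_pM$. Parallel transport $P_{p\to q}$ is the rotation about $n_p\times n_q$ that takes $n_p$ to $n_q$, or the identity if the normals agree.

A *direction* at $p$ is a unit vector $e\in T_pM$. We write $R_ge$ for its rotation by the angle $g$ about $n_p$, and $\angle(e,u)$ for the oriented angle from $e$ to $u$. A gauge selects one direction $e_p$ at each vertex. It defines angles $\theta_{pq}$ and $g_{q\to p}$ by $\theta_{pq}=\angle(e_p,u_{pq})$ and $P_{q\to p}e_q=R_{g_{q\to p}}e_p$. For features $f_p$ whose type is a representation $\rho_{\rm in}$ of $\mathrm{SO}(2)$, the GEM-CNN convolution is

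$$
(K\star f)_p=K_{\rm self}f_p+\sum_{q\in\mathcal N_p}K_{\rm neigh}(\theta_{pq})\,\rho_{\rm in}(g_{q\to p})f_q. \tag{1}
$$

A feature $f$ of type $\rho$ is the same thing as a function $F$ on the directions of $M$ that satisfies

$$
F(R_ge)=\rho(-g)F(e), \tag{2}
$$

the correspondence being $f_p=F(e_p)$. For any vector valued function $F$ on directions, and any direction $e$ at $p$, we define

$$
(K\star F)(e)=K_{\rm self}F(e)+\sum_{q\in\mathcal N_p}K_{\rm neigh}\big(\angle(e,u_{pq})\big)\,F(P_{p\to q}e). \tag{3}
$$

If $F$ has type $\rho_{\rm in}$, then $F(P_{p\to q}e_p)=F(R_{-g_{q\to p}}e_q)=\rho_{\rm in}(g_{q\to p})f_q$. Hence Eq. 1 is Eq. 3 evaluated at $e=e_p$.

## 3 Gauge & Isometry Equivariance

Eq. 3 separates two questions. Gauge equivariance asks whether $K\star F$ again satisfies Eq. 2, for an output type $\rho_{\rm out}$. This is a condition on the kernel (App. C). Isometry equivariance concerns only the mesh.

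Let $\phi:p\mapsto p'$ be a bijection from the vertices of $M$ to those of a mesh $M'$, possibly $M$ itself, that maps oriented faces bijectively to oriented faces. A *differential* of $\phi$ consists of orientation-preserving orthogonal maps $T_pM\to T_{p'}M'$, all denoted $D$, such that on every edge

$$
Du_{pq}=u_{p'q'},\qquad DP_{p\to q}=P_{p'\to q'}D. \tag{4}
$$

De Haan et al. take these two properties from textbook results on smooth surfaces. We derive them on the mesh itself, for any $\phi$ that preserves the distances between vertices (Lemma A.1).

The push-forward of a feature is $\phi_*F=F\circ D^{-1}$. If $De_p=R_{g_p}e_{p'}$, this reads $(\phi_*f)_{p'}=\rho(g_p)f_p$ in coordinates. Since $D$ preserves every geometric ingredient of Eq. 3, we obtain (Theorem A.1)

$$
K\star\phi_*F=\phi_*(K\star F).
$$

Conversely, this identity for all GEM-CNN kernels forces Eq. 4 (App. D.1), so the hypothesis cannot be weakened.

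## 4 Non-linearity

A feature of type $\rho_0\oplus\dots\oplus\rho_B$ lists the coefficients of a signal on the circle of directions,

$$
x(\theta)=x_0+\sum_{m=1}^B\big(x_\alpha(m)\cos m\theta+x_\beta(m)\sin m\theta\big),
$$

and a gauge transformation by $g$ replaces $x(\theta)$ by $x(\theta+g)$. We use the norms

$$
\|x\|_1=|x_0|+\sum_m\big(|x_\alpha(m)|+|x_\beta(m)|\big),\qquad
\|\partial x\|_1=\sum_m m\big(|x_\alpha(m)|+|x_\beta(m)|\big).
$$

The RegularNonlinearity applies an $L$-Lipschitz function $\sigma:\mathbb R\to\mathbb R$ to $N$ samples with spacing $h=2\pi/N$, and returns the discrete Fourier modes up to order $B'$. Put

$$
Z_m(g)=\frac1N\sum_{t=0}^{N-1}\sigma\big(x(th+g)\big)\,e^{imth}. \tag{5}
$$

If we first change the gauge by $g$, the output $z^{FT}$ has components $z_0=Z_0(g)$ and $z_\alpha(m)+iz_\beta(m)=2Z_m(g)$. If we change the gauge afterwards, the output $z^{TF}$ is given by the same formulas with $e^{-img}Z_m(0)$ in place of $Z_m(g)$. As $|\mathrm{Re}\,w|+|\mathrm{Im}\,w|\le\sqrt2\,|w|$, we have

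$$
\|z^{FT}-z^{TF}\|_1\le E_0+2\sqrt2\sum_{m=1}^{B'}E_m,\qquad E_m:=\big|Z_m(g)-e^{-img}Z_m(0)\big|. \tag{6}
$$

The bound of de Haan et al. is

$$
\|z^{FT}-z^{TF}\|_1\le\frac{4\pi L}{N}\Big(\big(2B'+\tfrac12\big)\|\partial x\|_1+B'(B'+1)\|x\|_1\Big). \tag{7}
$$

As $g$ runs from $0$ to $h$, the two points compared in $E_m$ trace a short curve and a circular arc with the same endpoints. One small disc contains both. For $B'\le N/2$, this gives the stronger bound (Theorem B.1)

$$
\|z^{FT}-z^{TF}\|_1\le\frac{4\pi L}{N}\big(\sqrt2\,B'+\tfrac12\big)\|\partial x\|_1. \tag{8}
$$

This covers the layer as it is used, with $B'=B$ and $N\ge2B+1$. For higher modes a trivial estimate suffices to recover Eq. 7 (Corollary B.1).

## 5 Related Work

Describing features as equivariant functions on a principal bundle is classical, and is used for CNNs by Cohen et al. (2019). Closest to Eq. 3 is the convolution of directional functions by Poulenard & Ovsjanikov (2018), which reads a neighbour in the transported radial direction rather than in the transported direction $e$. We claim no novelty for this point of view. We use it to remove the kernel constraint from the isometry proof.

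Weiler et al. (2021) develop a general theory of isometry equivariance on smooth manifolds. Mitchel et al. (2021) prove it for field convolutions by tracking angles, much as de Haan et al. (2021) do. Basu et al. (2022) treat rigid motions of a gauge equivariant layer by moving the gauge along with the mesh. The principle that compatibility on each edge gives global equivariance appears for graphs in de Haan et al. (2020).

The kernel constraint was solved by Weiler & Cesa (2019). The short solution in App. C, which steers the value of the kernel at one angle, is spelled out by Garbarz (2026), who traces it to Cohen et al. (2019).

Franzen & Wand (2021) obtain exact equivariance for polynomial non-linearities by oversampling. They also note that their own normal-based construction is not invariant under bending, an effect related to App. D.2. For Eq. 7 we know of no proof besides the original. We keep its reduction to one sampling interval and its Lipschitz estimate for the samples. Controlling a Fourier coefficient by shifting the signal is a classical device (Zygmund, 1959, Ch. II), but we have not seen the disc argument elsewhere.

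## 6 Conclusions

The isometry equivariance of the GEM-CNN is independent of its kernel constraint, and follows by substitution once the convolution is written on directions. The approximate equivariance of its non-linearity follows from exact equivariance at two consecutive sample angles. Up to the Nyquist frequency, the error is bounded by the angular variation of the input alone.

## A Proof of Isometry Equivariance

Let $\phi$ be as in Sec. 3, and let $S_p$ be the set of vertices of the faces that contain $p$. Distances need only be preserved locally.

**Lemma A.1.** *If, for every edge $pq$, the map $\phi$ preserves the Euclidean distances within $S_p\cup S_q$, then $\phi$ has a differential.*

*Proof.* Fix an edge $pq$. For $r\in S_p\cup S_q$, the families $r-p$ and $r'-p'$ have the same Gram matrix, so $r'-p'=A(r-p)$ for some $A\in\mathrm O(3)$. Put $s=\det A$, so that $Av\times Aw=sA(v\times w)$.

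Area weighted normals are sums of cross products. Hence the rotation $sA$ takes $(n_p,n_q)$ to $(n_{p'},n_{q'})$, and therefore $AP_{p\to q}A^{-1}=P_{p'\to q'}$. It also follows that $A$ maps $T_pM$ to $T_{p'}M'$ preserving orientation, and that $Au_{pr}=u_{p'r'}$ for all $r\in\mathcal N_p$. The same holds at $q$.

An orientation-preserving orthogonal map between planes is determined by its value on one direction. So the restriction of $A$ to $T_pM$ is the same for all edges at $p$, and we take it as $D$. ∎

**Theorem A.1.** *If $\phi$ has a differential, in particular if it preserves the distances between vertices, then $K\star\phi_*F=\phi_*(K\star F)$ for every kernel $K$ and every $F$.*

*Proof.* Put $G=\phi_*F$, so that $F=G\circ D$. For a direction $e$ at $p$,

$$
\begin{aligned}
(K\star F)(e)&=K_{\rm self}G(De)+\sum_{q\in\mathcal N_p}K_{\rm neigh}\big(\angle(e,u_{pq})\big)\,G(DP_{p\to q}e)\\
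&=K_{\rm self}G(De)+\sum_{q'\in\mathcal N_{p'}}K_{\rm neigh}\big(\angle(De,u_{p'q'})\big)\,G(P_{p'\to q'}De)=(K\star G)(De),
\end{aligned}
$$

where the second line uses Eq. 4 and the fact that $D$ preserves oriented angles. ∎

## B Proof of the Error Bound

We keep the notation of Sec. 4 and put $\Lambda=L\|\partial x\|_1$.

**Theorem B.1.** *For every angle $g$ and every $0\le m\le N/2$, we have $E_m\le\Lambda h$. Hence Eq. 8 holds whenever $B'\le N/2$.*

*Proof.* Since $|x'(\theta)|\le\|\partial x\|_1$, the function $Z=Z_m$ is an average of $\Lambda$-Lipschitz functions, and so is $\Lambda$-Lipschitz. Shifting $t$ in Eq. 5 gives $Z(g+h)=e^{-imh}Z(g)$. Thus $E_m$ has period $h$, and we may assume $0\le g\le h$.

Consider the closed disc of diameter $\Lambda h$ centred at $c=\frac12(Z(0)+Z(h))$. It contains $Z(g)$, because

$$
|Z(g)-c|\le\tfrac12\Lambda g+\tfrac12\Lambda(h-g)=\tfrac12\Lambda h.
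$$

It also contains $e^{-img}Z(0)$. This point lies on a circular arc from $Z(0)$ to $Z(h)$ of angle $mh\le\pi$. Such an arc lies in the disc that has its chord as a diameter,¹ and that chord has midpoint $c$ and length at most $\Lambda h$.

The two points are therefore at most $\Lambda h$ apart. Eq. 6 now gives Eq. 8. ∎

¹ For $|\beta|\le\alpha\le\pi/2$, we have $|e^{i\beta}-\cos\alpha|^2=1-2\cos\alpha\cos\beta+\cos^2\alpha\le\sin^2\alpha$.

The original proof uses $|\sigma(x(\theta))|\le L\|x\|_1$, and so tacitly assumes $\sigma(0)=0$. We need this assumption only when $B'\ge N$, where Eq. 7 is false without it (App. D.3).

**Corollary B.1.** *Eq. 7 holds whenever $\sigma(0)=0$ or $B'<N$.*

*Proof.* Subtracting a constant from $\sigma$ changes no $E_m$ with $0\le m<N$, so we may assume $\sigma(0)=0$. Then $|Z_m|\le L\|x\|_1$, and each $m>N/2$ has $E_m\le2L\|x\|_1\le4mL\|x\|_1/N$. By Eq. 6, these modes add at most $4\sqrt2\,B'(B'+1)L\|x\|_1/N$ to the right side of Eq. 8. Since $\sqrt2<2<\pi$, Eq. 7 follows. ∎

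## C The Kernel Constraint

Let $F$ have type $\rho_{\rm in}$ and write $\theta_q=\angle(e,u_{pq})$. Transport commutes with $R_g$, so

$$
(K\star F)(R_ge)=K_{\rm self}\,\rho_{\rm in}(-g)F(e)+\sum_qK_{\rm neigh}(\theta_q-g)\,\rho_{\rm in}(-g)F(P_{p\to q}e).
$$

The values of $F$ at different vertices are independent, and $\theta_q$ takes every value as $e$ turns. Hence the output always has type $\rho_{\rm out}$ if and only if both $K_{\rm neigh}$ and the constant kernel $K_{\rm self}$ satisfy

$$
K(\theta-g)=\rho_{\rm out}(-g)K(\theta)\rho_{\rm in}(g)\quad\text{for all }\theta,g.
$$

Setting $g=\theta$ gives $K(\theta)=\rho_{\rm out}(\theta)W\rho_{\rm in}(-\theta)$ with $W=K(0)$. Conversely, every matrix $W$ yields a solution.

For $n\ge1$, identify $\rho_n(g)$ with multiplication by $e^{ing}$ on $\mathbb C$. Every real linear map of $\mathbb C$ is uniquely $z\mapsto az+b\bar z$ with $a,b\in\mathbb C$. So for $n,m\ge1$, the kernels $\rho_n\to\rho_m$ are

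$$
z\mapsto ae^{i(m-n)\theta}z+be^{i(m+n)\theta}\bar z.
$$

In the same way we find $t\mapsto ae^{im\theta}t$ for $\rho_0\to\rho_m$, $z\mapsto\mathrm{Re}(ae^{-in\theta}z)$ for $\rho_n\to\rho_0$, and real constants for $\rho_0\to\rho_0$. The solutions for $K_{\rm self}$ are those independent of $\theta$. This is Table 1 of de Haan et al. (2021).

## D Necessity of the Hypotheses

### D.1 The differential and the push-forward

Let $D$ be any family of orientation-preserving orthogonal maps $T_pM\to T_{p'}M'$, and take $K_{\rm self}=0$. The kernel $(\cos\theta,\sin\theta)^\top$ from scalars to tangent vectors computes $\sum_qf_qu_{pq}$. The identity kernel on tangent vectors computes $\sum_qP_{q\to p}f_q$. Both satisfy the kernel constraint. For inputs supported at one vertex, their equivariance gives the two identities of Eq. 4.

The first kernel also fixes the sign of the push-forward. Let $e_p=u_{pq}$, let $g_p=\theta_{p'q'}$, and let $f$ be the indicator of $q$. Then $(K\star f)_p=(1,0)^\top$, while $(K\star\phi_*f)_{p'}=(\cos g_p,\sin g_p)^\top$. So the push-forward must be $\rho(g_p)f_p$, where $\rho(-g_p)f_p$ is printed in de Haan et al. (2021).

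For the sign of $g_{q\to p}$, we follow the defining property in their Sec. 3.2, that transport rotates coefficients by $g_{q\to p}$. The atan2 formula in their App. A.2 returns the opposite angle.

### D.2 Intrinsic distances do not suffice

One might hope that it is enough for $\phi$ to preserve edge lengths and the angles between the vectors $u_{pq}$ at each vertex. With transport defined through normals, this is false.

Take the planar triangular lattice generated by $u=(1,0,0)$ and $v=(\frac12,\frac{\sqrt3}2,0)$, and put $j=(0,1,0)$ and $k=(0,0,1)$. Let $p=10u$, $q=p+u$, $a=p-u$ and $b=q+v$. Move $a$, $-a$ and $b$ to height $1$, and $-b$ to height $-1$. Let $\phi$ be induced by the half-turn of the lattice.

Each set $S_r$ contains at most one moved vertex, so on it $\phi$ agrees with one of the maps $\mathrm{diag}(-1,-1,\pm1)$. Thus $\phi$ preserves all edge lengths and, as in Lemma A.1, admits maps $D$ that satisfy the first identity of Eq. 4.

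Suppose a vertex at height zero has exactly one moved neighbour, in the lattice direction $w$ and at height $\varepsilon$. Summing the six cross products of consecutive edges gives $\sqrt3\,(3k-\varepsilon w)$. Hence

$$
n_p=\frac{3k+u}{\sqrt{10}},\qquad n_q=\frac{3k-\varepsilon v}{\sqrt{10}},
$$

with $\varepsilon=1$. After a half-turn about $k$, the same formulas with $\varepsilon=-1$ describe the edge $p'q'$.

The pair $(u_{pq},j)$ is a positive orthonormal frame of $T_pM$, and $t=u-(u\cdot n_q)n_q$ is a positive multiple of $-u_{qp}$. On $T_qM$, the transport $P_{q\to p}$ agrees with the reflection in $(n_p+n_q)^\perp$. Therefore

$$
j\cdot P_{q\to p}t=-\frac{(j\cdot n_q)\,\big(u\cdot(n_p+n_q)\big)}{1+n_p\cdot n_q}=\frac{\sqrt3\,\varepsilon\,(2-\varepsilon)}{40\,(1+n_p\cdot n_q)},
$$

which has the sign of $\varepsilon$. So the angle $\angle(u_{pq},P_{q\to p}u_{qp})$ differs between $pq$ and $p'q'$, whereas Eq. 4 would preserve it. By App. D.1, some GEM-CNN convolution is not equivariant under $\phi$.

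### D.3 Constant activations

Let $B'\ge N$ and $\sigma(0)\ne0$, and take $x=0$. The right side of Eq. 7 vanishes. However, $Z_N(g)=\sigma(0)$ for all $g$, so $E_N=2|\sigma(0)|>0$ at $g=\pi/N$, and $z^{FT}\ne z^{TF}$. Corollary B.1 thus covers every choice of $\sigma$, $N$ and $B'$ for which Eq. 7 is true.
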